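# An Exact Slicing Theorem for Multi-Scale Qualitative Constraint Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qualitative temporal information is often given at several scales at once. The theory of combined formalisms offers sufficient conditions under which such a combination inherits the tractability of its *slices*, the languages that it induces at each scale. In this paper, we obtain an exact condition for any fixed number of nested dense scales. We consider every finite language of qualitative relations that contains the basic relations. Its relations may have any arity and may link different scales in any way. Slices are taken after closing the language under conjunction and existential quantification. We prove that satisfiability is polynomial if every slice lies on the tractable side of the Bodirsky–Kára classification, and NP-complete otherwise. No compatibility between the slices is required, and the complexity can be determined effectively from the language. We deduce dichotomies for languages containing the basic relations of multi-scale points in several dimensions, and of intervals and boxes that are non-degenerate at every scale.

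## 1. Introduction

The same events can be compared at several levels of precision. Two of them may be simultaneous at the scale of days and successive at the scale of hours. Multi-scale qualitative reasoning studies descriptions that mix such statements (Euzenat, 2001; Cohen-Solal, Bouzid, & Niveau, 2015). Its first task is to decide whether a description has a solution.

**Example 1.** Consider two scales, days and instants. Besides the basic comparisons, allow the following constraints:

- $x$ precedes $y$;
- the day of $x$ is not earlier than both the day of $y$ and the day of $z$;
- $x,y,z$ occur on one day, and $x$ is not later than both $y$ and $z$.

The second constraint suggests scheduling the days from first to last. The third suggests scheduling each day from last to first. The first involves both scales. We will see that this language is tractable.

Cohen-Solal, Bouzid, and Niveau (2026) treat multi-scale reasoning as one of several ways of combining formalisms. Their *slicing theorem* derives the tractability of a combination from properties of its slices. It assumes that each slice is minimal and that propagation between slices is compatible with propagation inside them. They note two limits of their theorems: some hypotheses are not necessary, and only fragments solved by algebraic closure can be detected. Their relations are also binary, and each is a conjunction of one relation per slice.

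The question behind this work is whether a combination is tractable as soon as its slices are. We answer it for nested dense scales. Let $\Gamma$ be a finite language on $m$ such scales that contains the basic relations. Its $k$-th slice consists of everything that $\Gamma$ can express about the order, at scale $k$, of points that coincide at the coarser scales. Our *exact slicing theorem* states the following.

> If each slice is preserved by one of the eight tractable operations of Bodirsky and Kára (2010a), then satisfiability over $\Gamma$ is polynomial. Otherwise, a finite part of some slice is NP-hard, and satisfiability over $\Gamma$ is NP-complete.

The operation may change from one scale to the next, and so may the direction of time that it favours. Thus, unless $\mathsf P=\mathsf{NP}$, the combination is tractable exactly when all its slices are. The polynomial algorithm is the main contribution. It cannot be a form of algebraic closure, since local consistency already fails for some tractable languages with one scale (Bodirsky & Kára, 2010b).

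Section 2 gives the background and discusses related work. Section 3 defines slices and proves the hardness statement. Section 4 shows how to splice solutions. Section 5 gives the algorithm and the main theorem. Section 6 makes the classification effective and applies it to other formalisms. Section 7 discusses its limits.

## 2. Background and Related Work

### 2.1 Multi-Scale Relations and Networks

The universe with $m$ scales is $U=\mathbb Q^m$, as in the dense semantics of Cohen-Solal (2026). Scale $1$ is the coarsest. For $0\le k\le m$, we write $x\sim_k y$ when $x$ and $y$ have the same first $k$ coordinates. The classes of $\sim_k$ are the *granules of scale $k$*. We put
$$x<_k y \iff x\sim_{k-1}y \text{ and } x_k<y_k .$$
The *basic relations* are $=$ and the relations $<_k$ and $>_k$ for $1\le k\le m$. We denote by $\ell(x,y)$ the least $k$ with $x_k\neq y_k$, and put $\ell(x,x)=m+1$. For sets, $A<_kB$ means that $a<_kb$ for all $a\in A$ and $b\in B$.

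A *tuple* is a map $t\colon S\to U$ with $S$ finite. Its *scenario* is the list of basic relations between its entries. We write $t\equiv u$ when $t$ and $u$ have the same scenario. We write $t\equiv_k u$ when their truncations to the first $k$ coordinates do. Let $G$ be the group of permutations of $U$ that preserve the basic relations. Then $t\equiv u$ if and only if $u=\alpha t$ for some $\alpha\in G$.

**Definition 2.** A *relation* is a set $R\subseteq U^S$ closed under $\equiv$. A *language* is a set of relations. It is *basic* if it contains the basic relations. A language with one scale is *temporal*.

Relations are thus the sets defined by Boolean combinations of basic relations. We store them as lists of scenarios.

A *network* $N$ has a finite set $V$ of variables and finitely many constraints $(S,R)$, with $S\subseteq V$ and $R\subseteq U^S$ a relation. A *solution* is a map $s\colon V\to U$ with $s|_S\in R$ for every constraint. For $X\subseteq V$, the network $N|_X$ on $X$ is obtained by projecting each constraint onto $S\cap X$. Solutions of $N$ restrict to solutions of $N|_X$.

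For a finite language $\Gamma$, we denote by $\mathrm{SAT}(\Gamma)$ the satisfiability problem of networks over $\Gamma$. It is in $\mathsf{NP}$, since coordinates can be chosen in $\{1,\dots,|V|\}$.

The *closure* $\langle\Gamma\rangle$ is the set of relations definable from $\Gamma$ by equality, conjunction and existential quantification. Adding finitely many such relations to $\Gamma$ does not change the complexity. If $\Gamma$ is basic, then ${\sim_k}\in\langle\Gamma\rangle$: for $k<m$, it is defined by $\exists z\,(x<_{k+1}z\wedge y<_{k+1}z)$.

A possibly infinite language $\Gamma$ is *tractable* if, for every $r$, satisfiability is polynomial for networks whose relations lie in $\langle\Gamma\rangle$ and have arity at most $r$. There are only finitely many such relations. For a tractable basic language, solutions can also be computed in polynomial time, by adding basic constraints one pair at a time.

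### 2.2 Polymorphisms

A *polymorphism* of $\Gamma$ is an operation $f\colon U^n\to U$ that preserves every relation of $\Gamma$ when applied to tuples entry by entry. We use two standard consequences of $\omega$-categoricity. The second is an application of Kőnig's lemma.

**Proposition 3** (Bodirsky & Nešetřil, 2006; Bodirsky, 2021).

1. *A relation is in $\langle\Gamma\rangle$ if and only if every polymorphism of $\Gamma$ preserves it.*
2. *(Compactness.) Consider a family of conditions on an $n$-ary operation $f$, each requiring that $(f(a),f(b))$ lie in a given relation, for given $a,b\in U^n$. If every finite subfamily is satisfied by a polymorphism of $\Gamma$, then so is the whole family.*

For a granule $C$, let $G_C$ be its setwise stabilizer in $G$. An operation $f$ is *canonical over* granules $(C_1,\dots,C_n)$ if
$$f(\alpha_1t_1,\dots,\alpha_nt_n)\equiv f(t_1,\dots,t_n)$$
for all tuples $t_i$ and all $\alpha_i\in G_{C_i}$. We simply say *canonical* when every $C_i$ is $U$.

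**Proposition 4** (Canonization). *For every polymorphism $f$ and granules $C_1,\dots,C_n$, there is a polymorphism that is canonical over $(C_1,\dots,C_n)$ and agrees on each finite set with some operation $\beta f(\alpha_1\cdot,\dots,\alpha_n\cdot)$, where $\beta\in G$ and $\alpha_i\in G_{C_i}$.*

This is Theorem 5 of Bodirsky and Pinsker (2021), which requires $\prod_iG_{C_i}$ to be extremely amenable. The group $G$ has this property, by the Ramsey property of convexly ordered ultrametric spaces (Kechris, Pestov, & Todorcevic, 2005; Nguyen Van Thé, 2009). The property passes to finite products and open subgroups (Bodirsky, Pinsker, & Tsankov, 2013).

### 2.3 Reasoning at a Single Scale

Two operations on $\mathbb Q$ are *similar* if they induce the same weak order on their domain. Similar operations preserve the same temporal relations. The *dual* of $\theta$ is $\bar a\mapsto-\theta(-\bar a)$.

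We need the following binary operations. Here $e_1,e_2,e_3$ satisfy $e_1(a)<e_2(a)<e_3(a)<e_1(b)$ whenever $a<b$.

- $\mathrm{lex}$ orders the pairs $(a,b)$ lexicographically.
- $\mathrm{pp}$ places first the pairs with $a\le0$, ordered by $a$ alone, and then the others, ordered by $b$ alone.
- $\mathrm{ll}$ does the same, but breaks each equality using the other argument.
- $\mathrm{mi}(a,b)$ is $e_1(a)$ if $a=b$, is $e_2(b)$ if $a>b$, and is $e_3(a)$ if $a<b$.
- $\mathrm{mx}(a,b)$ is $e_1(\min(a,b))$ if $a\ne b$, and is $e_2(a)$ if $a=b$.

The *eight operations* are $\min$, $\mathrm{mi}$, $\mathrm{mx}$, $\mathrm{ll}$ and their duals.

**Proposition 5** (Bodirsky & Kára, 2010a). *Let $\Theta$ be a temporal language containing $<$. If one of the eight operations preserves $\Theta$, then $\Theta$ is tractable. Otherwise, satisfiability is NP-hard for a finite subset of $\Theta$. Moreover, if $\min$, $\mathrm{mi}$ or $\mathrm{mx}$ preserves $\Theta$, then so does $\mathrm{pp}$.*

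### 2.4 Combined Temporal Formalisms

The closest result on multi-scale reasoning is that of Cohen-Solal (2026). It identifies the largest tractable fragments of the multi-scale point and interval multi-algebras. It concerns binary relations that are conjunctions of one relation per scale.

For arbitrary arities, dichotomies are known for combinations of *independent* orders. Bodirsky, Greiner, and Rydval (2022) treat generic combinations of two temporal languages. Bodirsky, Jonsson, Martin, Mottet, and Semanišinová (2024) treat first-order expansions of algebraic powers of $(\mathbb Q,<)$; their dichotomy is a special case of Corollary 33. Bodirsky and Grzywaczyk (2026) classify fixed-point definability over finitely many copies of $(\mathbb Q,<)$. Nested partitions *without order* are covered by Bodirsky and Wrona (2012) and Bodor (2022). Our setting has both order and an unbounded number of granules, and the solution itself decides which variables share a granule. It lies within the scope of the Bodirsky–Pinsker dichotomy conjecture (see Bodirsky, 2021).

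Our proof uses several earlier ideas. Removing a set of variables that can be placed first, and contracting forced equalities, come from Bodirsky and Kára (2010a, 2010b). The role of forced equalities in combinations goes back to Nelson and Oppen (1979). Operations dominated by one argument are central in the work on combinations and powers cited above. Pruning constraints by solving subproblems recursively follows the spirit of Bulatov's (2017) block minimality.

## 3. Slices of Multi-Scale Languages

From now on, $\Gamma$ is a basic language on $m$ scales, possibly infinite. This section defines its slices and isolates what we need from their tractability.

### 3.1 Slices and Local Operations

**Definition 6.** For a relation $R\subseteq U^S$, let
$$R^{(k)}=\{(t(v)_k)_{v\in S}\mid t\in R,\ \text{all entries of } t \text{ lie in one granule of scale } k-1\}.$$
The *$k$-th slice* of $\Gamma$ is the temporal language $\Gamma_k=\{R^{(k)}\mid R\in\langle\Gamma\rangle\}$.

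Every slice contains $<$. It is essential to take the closure before slicing.

**Example 7.** Let $R(x,y,u,v)$ be $(x<_2y\wedge u<_1v)\vee(x>_2y\wedge u>_1v)$. Then $R^{(1)}$ is $x=y\wedge u\ne v$, and $R^{(2)}$ is empty. However, the first slice of $\exists x,y\,(R(x,y,a,b)\wedge R(x,y,b,c))$ is betweenness, which is NP-hard.

Let $f$ be an $n$-ary polymorphism, and let $A_1,\dots,A_n$ be granules of scale $k-1$. Since $f$ preserves $\sim_{k-1}$, it maps $\prod_iA_i$ into one such granule. Since it preserves $\sim_k$, the $k$-th coordinate of its value there depends only on the $k$-th coordinates of its arguments. The resulting map $\mathbb Q^n\to\mathbb Q$ is the *local operation* of $f$ at $(A_1,\dots,A_n)$. We say that it has scale $k$.

**Lemma 8.**

1. *Local operations of scale $k$ of polymorphisms of $\Gamma$ preserve $\Gamma_k$.*
2. *Let $\theta$ be an $n$-ary polymorphism of $\Gamma_k$, and let $A_1,\dots,A_n,A$ be granules of scale $k-1$. Some polymorphism of $\Gamma$ maps $\prod_iA_i$ into $A$ with a local operation similar to $\theta$. We call it a* lift *of $\theta$.*

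*Proof.* For the first assertion, take $n$ tuples of $R^{(k)}$. They have witnesses in $R$, which can be moved into $A_1,\dots,A_n$ by changing their first $k-1$ coordinates. Apply the polymorphism to these witnesses.

For the second, let $S\subseteq\mathbb Q^n$ be finite. Choose $t_i\colon S\to A_i$ such that $t_i(c)_k=c_i$. Let $R$ be the set of all $f(t_1,\dots,t_n)$ with $f$ a polymorphism. It is in $\langle\Gamma\rangle$ by Proposition 3. The relation $R^{(k)}$ contains the $n$ coordinate maps of $S$, hence also $\theta|_S$. So some polymorphism has a local operation that agrees with $\theta$ on $S$. Compactness gives one whose local operation is similar to $\theta$. An element of $G$ moves its image into $A$. ∎

**Proposition 9.** *If $\Gamma$ is finite and some slice is preserved by none of the eight operations, then $\mathrm{SAT}(\Gamma)$ is NP-complete.*

*Proof.* By Proposition 5, satisfiability is NP-hard for finitely many relations $R^{(k)}$ with $R\in\langle\Gamma\rangle$. Take a network over them, and require all its variables to be $\sim_{k-1}$-equivalent. Replace each constraint $R^{(k)}(v_1,\dots,v_r)$ by $R(v'_1,\dots,v'_r)$ and $v_i'\sim_kv_i$ for all $i$, with fresh variables $v'_i$. The $k$-th coordinates of the solutions of the new network are exactly the solutions of the original one. ∎

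### 3.2 Sweepable Languages

We write $[\,\cdot\,]$ for the truth value of a statement.

**Definition 10.** A temporal language is *forward sweepable* if it has the following two polymorphisms.

- (S1) A binary $\pi$ such that $\pi(a,b)<\pi(a',b')$ in each of three cases: $a<a'<0$; $\ a<0<a'$; $\ a,a'>0$ and $b<b'$.
- (S2) A ternary $\omega$ such that, for some $*\in\{\wedge,\vee,\oplus\}$ and all $a,b,c\ge0$,
$$\omega(a,b,c)\ge0\qquad\text{and}\qquad[\omega(a,b,c)=0]=[a=0]*[b=0]*[c=0].$$

It is *backward sweepable* if it is preserved by the duals of two such operations. A basic language is *sweepable* if each of its slices is forward or backward sweepable.

**Lemma 11.** *A temporal language preserved by one of the eight operations is forward or backward sweepable. A temporal language preserved by $\mathrm{lex}$ satisfies (S2) and its dual.*

*Proof.* By duality, it suffices to consider $\min$, $\mathrm{mi}$, $\mathrm{mx}$, $\mathrm{ll}$ and $\mathrm{lex}$, the last being similar to its dual. Both $\mathrm{pp}$ and $\mathrm{ll}$ satisfy (S1), so Proposition 5 gives (S1) for the first four.

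For (S2), let $\delta$ be any of the five operations, shifted so that its least value on non-negative arguments is $0$. On such arguments, $[\delta(a,b)=0]=[a=0]*[b=0]$. Here $*$ is $\vee$ for $\min$, is $\oplus$ for $\mathrm{mx}$, and is $\wedge$ for the others. Take $\omega(a,b,c)=\delta(\delta(a,b),c)$. ∎

## 4. Splicing across Scales

A lift of $\pi$ joins the beginning of one tuple to the end of another at the coarsest scale. It may, however, disturb all the finer scales. In this section, we show that the disturbance can be limited to the loss of certain equalities.

### 4.1 Leading Arguments and Ties

**Lemma 12.**

1. *A canonical binary operation on $\mathbb Q$ that preserves $<$ is similar to $a$, to $\mathrm{lex}(a,b)$ or to $\mathrm{lex}(a,-b)$, or to one of these with $a$ and $b$ exchanged.*
2. *Let $g$ be a canonical binary polymorphism of $\Gamma$. Its local operations of scale $k$ are canonical and pairwise similar. If they depend on their first argument, then $g(x,y)\sim_kg(x',y')$ implies $x\sim_kx'$. The same holds for the second argument.*

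*Proof.* Let $\gamma$ be as in the first assertion. If $\gamma(0,1)=\gamma(1,0)$, then $\gamma(1,0)=\gamma(0,2)=\gamma(2,1)$, although $\gamma$ preserves $<$. So, up to exchanging the arguments, $\gamma(0,1)<\gamma(1,0)$. Then $a<a'$ implies $\gamma(a,b)<\gamma(a',b')$ when $b\ne b'$, and by transitivity also when $b=b'$. The three possible comparisons of $\gamma(0,0)$ with $\gamma(0,1)$ give the three cases.

The first part of the second assertion follows from canonicity. Suppose that $g(x,y)\sim_kg(x',y')$ and $x\not\sim_kx'$. Choose $x''$ with $\ell(x',x'')=k$ and $(x,x'')\equiv(x,x')$. By canonicity, $g(x'',y')\sim_kg(x,y)\sim_kg(x',y')$. Hence the local operations do not depend on their first argument. The other argument is symmetric. ∎

In the first three cases of the lemma, the operation is *led by* its first argument. Otherwise it is led by its second. We say that $g$ is led by an argument *at scale $k$* if its local operations of that scale are. For the first argument, this means
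$$x<_kx'\ \text{ and }\ y\sim_{k-1}y'\implies g(x,y)<_kg(x',y').$$
We say that $g$ *sees* an argument at scale $k$ if its local operations depend on it. If it sees both, they are injective and generate an operation similar to $\mathrm{lex}$, namely $\gamma(a,\gamma(a,b))$ when the first argument leads.

**Definition 13.** A scale is *breakable* for $\Gamma$ if some canonical binary polymorphism sees both arguments at that scale. A *tie* of a tuple $t$ is a triple $(v,v',k)$ such that $v\ne v'$, the scale $k$ is breakable, and $t(v)\sim_kt(v')$.

**Lemma 14.** *There is a canonical binary polymorphism $\iota$ that is led by its first argument at every scale and sees both arguments at every breakable scale. The ties of $\iota(t,u)$ are the common ties of $t$ and $u$.*

*Proof.* For canonical $g$ and $h$, put $(g\star h)(x,y)=g(h(x,y),h(y,x))$. The value of a local operation determines its leading argument. Hence $g\star h$ sees both arguments wherever $g$ or $h$ does. Starting from a projection, we obtain one $g$ that sees both arguments at all breakable scales. Take $\iota=g\star g$. At each scale it is led by $x$, whichever argument leads $g$. The assertion about ties follows from Lemma 12 and the preservation of $\sim_k$. ∎

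**Lemma 15.** *Let $g$ be a canonical binary polymorphism led by its first argument at scales $1,\dots,k$. Let $s,u$ be tuples such that every tie of $s$ is a tie of $u$. Put $u_0=u$ and $u_{n+1}=g(s,u_n)$. Then $u_n\equiv_ks$ for all $n>m$.*

*Proof.* Fix two indices $v,v'$. Put $j=\min(\ell(s(v),s(v')),k+1)$ and $i_n=\ell(u_n(v),u_n(v'))$. By hypothesis, no scale $i$ with $i_0\le i<j$ is breakable. At each of these scales, $g$ therefore sees only its first argument. Thus $i_0\le i_n<j$ implies $i_{n+1}>i_n$, and $i_n\ge j$ holds after at most $m$ steps.

If $j=k+1$, the pair stays $\sim_k$-equivalent from then on, as it is in $s$. If $j\le k$, then $g$ is led by its first argument at scale $j$. So at every later step the pair has the same basic relation as in $s$. ∎

For any canonical binary polymorphism $g$, we denote the iterate $u_{m+1}$ by $g^*(s,u)$. The operation $g^*$ is a canonical polymorphism. It has the same leading argument as $g$ at each scale.

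### 4.2 The Splicing Theorem

We first show that the leading argument can be chosen separately in each granule. A pair of indices *splits at $k$* in a tuple if its two entries have $\ell=k$.

**Lemma 16.** *Let $\Gamma$ be sweepable, let $R\in\langle\Gamma\rangle$, and let $z,z'\in R$ with $z\equiv_{k-1}z'$. Let $Y$ be the set of indices that $z$ sends into a given granule of scale $k-1$. There is $z''\in R$ with $z''\equiv_{k-1}z$ and the following property. Each pair that splits at $k$ in both $z$ and $z'$ has in $z''$ the basic relation it has in $z'$ if it lies in $Y$, and the one it has in $z$ otherwise.*

*Proof.* Let $A$ be the given granule. Let $h$ be a lift at $(A,A)$ of the operation $\pi$ of $\Gamma_k$, or of its dual. Name the two open half-lines at $0$ as $H_1,H_2$, so that the local operation copies the strict order of its $i$-th arguments whenever its first arguments lie in $H_i$.

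Let $C\subseteq A$ be the granule of scale $k$ whose $k$-th coordinate is $0$. Canonizing $h$ over $(C,A)$ keeps the property just stated. For every other granule $A'$ of scale $k-1$, the groups $G_C$ and $G_A$ induce all order automorphisms of the $k$-th coordinate in $A'$. So the local operation at $(A',A')$ is now canonical, and is led by one argument.

Let $u,u'\in R$ with $u\equiv_{k-1}u'\equiv_{k-1}z$. Move each by an element of $G$ so that its first $k-1$ coordinates are those of $z$, and so that the $k$-th coordinates of $u$ on $Y$ lie in $H_i$. Let $h_i(u,u')$ be their image under $h$. It lies in $R$, and $h_i(u,u')\equiv_{k-1}z$ because $h$ preserves the basic relations and $\sim_{k-1}$.

Consider a pair that splits at $k$ in $u$ and $u'$. Inside $Y$, the map $h_i$ copies its $i$-th argument on this pair. Outside $Y$, the maps $h_1$ and $h_2$ copy the same argument, which depends only on the granule of the pair in $z$. In both cases,
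$$z''=h_1\bigl(h_2(z,z'),h_2(z',z)\bigr)$$
behaves as required. ∎

We write $U^-$, $F$ and $U^+$ for the sets of points whose first coordinate is negative, zero and positive.

**Splicing theorem.** *Let $\Gamma$ be sweepable, with $\Gamma_1$ forward sweepable. Let $R\in\langle\Gamma\rangle$ have index set $P\sqcup P'$, and let $t,u\in R$. Suppose that:*

- *$t(P)<_1t(P')$;*
- *every tie of $t$ inside $P$ is a tie of $u$;*
- *every tie of $u$ inside $P'$ is a tie of $t$.*

*Then $R$ contains a tuple $z$ with $z|_P\equiv t|_P$, $\ z|_{P'}\equiv u|_{P'}$ and $z(P)<_1z(P')$.*

*Proof.* Call a binary polymorphism $p$ *$k$-correct* if it satisfies two conditions.

- (a) $p(U^-\times U)<_1p(U^+\times U)$.
- (b) Let $\ell(x,x')=\ell(y,y')\le k$. The basic relation between $p(x,y)$ and $p(x',y')$ is that of $(x,x')$ if $x,x'\in U^-$, and that of $(y,y')$ if $x,x'\in U^+$.

Canonization over $(F,U)$ keeps these conditions. Let $e^\pm\colon U\to U^\pm$ preserve the basic relations. If $p$ is canonical over $(F,U)$, then $g^\pm(x,y)=p(e^\pm(x),y)$ are canonical polymorphisms. Condition (b) then says that, at scales $1,\dots,k$, the operation $g^-$ is led by its first argument and $g^+$ by its second.

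*Step 1: there is an $m$-correct polymorphism.* A lift of the operation $\pi$ of $\Gamma_1$ is $1$-correct. Let $k\ge2$, and let $p$ be canonical over $(F,U)$ and $(k-1)$-correct, but not $k$-correct. Then one of $g^-(x,y)$ and $g^+(y,x)$ is led by $x$ at the scales $1,\dots,k-1$ and by $y$ at scale $k$. Call it $g$.

Let $S\subseteq(U^-\cup U^+)\times U$ be finite, with coordinate maps $\xi,\eta\colon S\to U$. Let $T\in\langle\Gamma\rangle$ be the set of all $f(\xi,\eta)$ with $f$ a polymorphism. Put
$$z=\iota\bigl(\iota(p(\xi,\eta),\xi),\eta\bigr)\in T .$$
Since $\iota$ is led by its first argument, $z$ satisfies on $S$ the conditions of $(k-1)$-correctness. Its ties are ties of both $\xi$ and $\eta$. By Lemma 15,
$$g^*(z,\xi)\equiv_{k-1}z\equiv_{k-1}g^*(z,\eta).$$
A pair that splits at $k$ in both $\xi$ and $\eta$ is $\sim_{k-1}$-equivalent in $z$. On such a pair, $g^*(z,\xi)$ copies $\xi$ and $g^*(z,\eta)$ copies $\eta$.

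By (a), each $\sim_{k-1}$-class of indices of $z$ lies within $U^-\times U$ or within $U^+\times U$. Start from $g^*(z,\eta)$. Apply Lemma 16, with $z'=g^*(z,\xi)$, to each class of the first kind in turn. The resulting tuple of $T$ satisfies on $S$ the conditions of $k$-correctness. Compactness gives a $k$-correct polymorphism.

*Step 2: splicing.* Let $p$ be $m$-correct and canonical over $(F,U)$. Let $z,u'\in R$ with $z(P)<_1z(P')$. Put $z\triangleleft u'=p(\alpha z,u')$, where $\alpha\in G$ sends $z(P)$ into $U^-$ and $z(P')$ into $U^+$. This tuple lies in $R$ and places $P$ before $P'$ at scale $1$. It has the scenario of $g^-(z,u')$ on $P$ and that of $g^+(z,u')$ on $P'$.

Define $z_0=t$ and
$$z_{n+1}=z_n\triangleleft(z_n\triangleleft(\cdots(z_n\triangleleft u)\cdots)),$$
with $m+1$ occurrences of $z_n$. On $P$, we have $z_{n+1}\equiv(g^-)^*(z_n,u)$. By Lemma 15 and induction, $z_n\equiv t$ on $P$ for every $n$.

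On $P'$, we have $z_{n+1}\equiv g'(u,z_n)$, where $g'(x,y)=(g^+)^*(y,x)$. The operation $g'$ is led by its first argument at all scales. By Lemma 15, $z_{m+1}\equiv u$ on $P'$. So $z_{m+1}$ is the required tuple. ∎

### 4.3 Generic Solutions and Critical Sets

To apply the theorem to all constraints of a network at once, we keep track of their ties.

**Definition 17.** A network is *normal* if the following conditions hold:

- its relations are non-empty;
- every pair of variables is the scope of a constraint;
- a tie of all tuples of one constraint is a tie of all tuples of every constraint containing its two variables.

Such ties are *explicit*. A solution is *generic* if all its ties are explicit. A set $X\subseteq V$ is *critical* if $N|_X$ has no generic solution, while $N|_Y$ has one for every $Y\subsetneq X$.

If $N$ is normal, so is $N|_X$, and its explicit ties are those of $N$ inside $X$. Generic solutions restrict to generic solutions. So if $N$ has no generic solution, a critical set can be found by trying to delete each variable in turn. A critical set has at least two elements.

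**Lemma 18.** *A normal network over $\langle\Gamma\rangle$ has a generic solution if and only if it is satisfiable and every tie common to all its solutions is explicit. If $\Gamma$ is tractable, this can be tested in polynomial time for bounded arity.*

*Proof.* Necessity is clear. Conversely, take a solution and, for each non-explicit tie, a solution that avoids it. Combine them with $\iota$ and use Lemma 14. To test whether a tie can be avoided, add in turn each basic constraint that contradicts it. ∎

**Lemma 19.** *Let $\Gamma$ be sweepable, with $\Gamma_1$ forward sweepable. Let $X=P\sqcup P'$ be critical in a normal network $N$ over $\langle\Gamma\rangle$, with $P,P'\ne\varnothing$. There is no map $\sigma\colon P\to U$ such that every constraint $(S,R)$ has a tuple $t$ satisfying*
$$t|_{S\cap P}=\sigma|_{S\cap P}\qquad\text{and}\qquad t(S\cap P)<_1t(S\cap P').$$
*If $\Gamma_1$ is backward sweepable, the same holds with $>_1$.*

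*Proof.* Suppose that $\sigma$ exists. Let $\tau,\tau'$ be generic solutions of $N|_P$ and $N|_{P'}$. In a constraint of $N|_X$, take $t$ as in the statement, a tuple $u$ that agrees with $\tau$, and a tuple $u'$ that agrees with $\tau'$.

The tuple $\iota(t,u)$ places $P$ before $P'$ at scale $1$, and agrees with $\iota(\sigma,\tau)$ on $P$. Its ties inside $P$ are explicit, and so are those of $u'$ inside $P'$. Hence the splicing theorem applies to $\iota(t,u)$ and $u'$.

This holds for every constraint. So a copy of $\iota(\sigma,\tau)$ placed before a copy of $\tau'$ at scale $1$ is a solution of $N|_X$. It is generic, a contradiction. The backward case follows by reversing the first coordinate. ∎

## 5. Tractability of the Satisfiability Decision

We now prove that sweepable languages are tractable, by induction on the number of scales. We first build a language $\Delta$ with one scale fewer. We then solve networks over $\Gamma$ using an algorithm for $\Delta$. All networks in this section have arity at most a fixed $r\ge2$.

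### 5.1 The Language inside a Granule

**Lemma 20.** *Let $\Gamma$ be sweepable, and let $\Gamma^+$ be obtained by adding $\not\sim_j$ for every breakable $j$. Then $\Gamma^+$ is sweepable and has the same breakable scales.*

*Proof.* By Lemma 14, $\iota$ preserves $\Gamma^+$, so the breakable scales are unchanged. Also, $\iota(h(x^1,\dots,x^n),x^1)$ preserves $\Gamma^+$ for every polymorphism $h$ of $\Gamma$.

Fix $k$, and let $\gamma$ be a local operation of $\iota$ of scale $k$. By Lemma 8, $\gamma(\theta(\bar a),a_1)$ preserves $\Gamma^+_k$ for every polymorphism $\theta$ of $\Gamma_k$. If $\gamma$ depends only on its first argument, this operation is similar to $\theta$, and we are done. Otherwise $\mathrm{lex}$ preserves $\Gamma^+_k$, which gives (S2) and its dual by Lemma 11. Condition (S1), or its dual, passes from $\theta$ to $\gamma(\theta(a,b),a)$, because $\gamma$ is led by its first argument. ∎

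Reversing the first coordinate exchanges forward and backward in $\Gamma_1$ and leaves the other slices unchanged. In Sections 5.1 to 5.4, we may therefore assume the following.

> *$\Gamma$ is sweepable, $m\ge1$, $\Gamma_1$ is forward sweepable with Boolean operation $*$, and $\Gamma$ contains $\not\sim_j$ for every breakable $j$.*

**Definition 21.** Let $\mathcal D$ be the set of polymorphisms $f$, of any arity $n$, that map $F^n$ into $F$ and map each product of $n$ sets taken from $\{F,U^+\}$ into $F$ or into $U^+$. The *pattern* of $f$ is the induced Boolean operation, where $1$ stands for $F$ and $0$ for $U^+$. The *inner language* $\Delta$ consists of all relations on $F$ preserved by $\mathcal D$.

Any polymorphism that maps $F^n$ into $F$ also maps $(U^+)^n$ into $U^+$, since it preserves $<_1$. The set $\mathcal D$ contains $G_F$ and the projections, and is closed under composition. We identify $F$ with $\mathbb Q^{m-1}$ but keep the numbers $2,\dots,m$ for its scales. Then $\Delta$ is a basic language, and $\Delta=\langle\Delta\rangle$.

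**Lemma 22.** *The set $\mathcal D$ contains a ternary $w$ with pattern $a*b*c$, and a binary $q$ with pattern $a*b*b$, such that:*

1. *$q$ is canonical over $(F,F)$, and its restriction to $F$ is led by its second argument at all scales $2,\dots,m$;*
2. *if $*\ne\wedge$ and $m\ge2$, then $q(F\times F)<_2q(F\times U^+)$ or $q(F\times U^+)<_2q(F\times F)$.*

*Proof.* Lift the operation $\omega$ of $\Gamma_1$, canonize it over $(F,F,F)$, and move the image of $F^3$ into $F$. This gives $w$.

Fix $k\ge2$. We claim that one of $w(x,y,y)$, $w(y,x,y)$ and $w(y,y,x)$, restricted to $F$, is led by $y$ at scale $k$. Otherwise, for $a<_kb<_kc$ in $F$, canonicity would give the cycle
$$w(a,b,c)<_kw(c,a,b)<_kw(b,c,a)<_kw(a,b,c).$$
Call such an operation $q_k(x,y)$, and let $q_1(x,y)=w(x,y,y)$. Put
$$q(x,y)=q_m(\cdots q_2(q_1(x,y),y)\cdots,y).$$
Its pattern is $a\wedge b$, $a\vee b$ or $a$, according to $*$. At scale $k$, the subterm headed by $q_k$ is led by $y$. Each later operation combines two terms led by $y$, and so is led by $y$ too. This proves the first assertion.

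For the second, note that $q(F\times U^+)\subseteq F$. Let $x,x',y\in F$ and $y'\in U^+$. By canonicity, the basic relation between $q(x,y)$ and $c=q(x',y')$ depends only on that between $x$ and $x'$.

Fix $x'$ and $y'$. All points of $q(\{x\}\times F)$ have the same basic relation to $c$. This set meets several granules of scale $2$, so the relation is $<_2$ or $>_2$. We cannot have $q(\{x\}\times F)<_2c<_2q(\{\tilde x\}\times F)$, since $y>_2\tilde y$ implies $q(x,y)>_2q(\tilde x,\tilde y)$. So the relation is the same for all $x$. As $x$ varies, $(x,x')$ takes every basic relation of $F$, which proves the assertion. ∎

**Lemma 23.** *The inner language $\Delta$ is sweepable.*

*Proof.* Fix $k\ge2$ and a granule $A\subseteq F$ of scale $k-1$. We treat the case where $\Gamma_k$ is forward sweepable; the other is dual.

For $i=1,2,3$, put $w_i(x^1,x^2,x^3)=q(w(x^1,x^2,x^3),x^i)$. For each value of $*$, these three operations have the pattern of $w$. Hence $h(w_1,w_2,w_3)\in\mathcal D$ for every ternary polymorphism $h$ with $h(F^3)\subseteq F$.

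Let $\gamma_i$ be the local operation of $w_i$ at $(A,A,A)$. By Lemma 22, $a_i<a_i'$ implies $\gamma_i(\bar a)<\gamma_i(\bar a')$. After composing $w_i$ with an element of $G_F$, we may assume that $w_i(A^3)\subseteq A$ and $\gamma_i(0,0,0)=0$. By Lemma 8, $\theta(\gamma_1,\gamma_2,\gamma_3)$ preserves $\Delta_k$ for every ternary polymorphism $\theta$ of $\Gamma_k$.

Let $\pi,\omega$ witness that $\Gamma_k$ is forward sweepable. Then $\pi(\gamma_1(a,b,b),\gamma_2(a,b,b))$ satisfies (S1). If the restriction of $q$ to $F$ sees both arguments at scale $k$, then $\mathrm{lex}$ preserves $\Delta_k$, and Lemma 11 gives (S2). Otherwise each $\gamma_i$ is a strictly increasing function of $a_i$ alone that fixes $0$. In that case $\omega(\gamma_1,\gamma_2,\gamma_3)$ satisfies (S2). ∎

### 5.2 Reduction to Rigid Networks

A normal network is *rigid* if all ties of all tuples of its constraints are explicit. In a rigid network, the conditions on ties in the splicing theorem always hold.

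**Proposition 24.** *Suppose that $\Delta$ is tractable and that satisfiability is polynomial for rigid networks over $\langle\Gamma\rangle$. Then it is polynomial for all networks over $\langle\Gamma\rangle$.*

*Proof.* Add a universal constraint on every pair of variables. Whenever all tuples of a constraint have some tie, impose this tie on the other constraints containing its variables. Reject if a relation becomes empty. This gives a normal network $N$ with the same solutions.

We can test whether any $N|_X$ has a generic solution. Delete from its constraints the tuples with a non-explicit tie. The relations stay in $\langle\Gamma\rangle$, because $\Gamma$ contains the required relations $\not\sim_j$. The result has an empty relation or is rigid, and its solutions are the generic solutions of $N|_X$.

If $N$ has a generic solution, accept. Otherwise compute a critical set $X$. No solution $s$ of $N|_X$ meets two granules of scale $1$. Indeed, the set $P$ of variables in its first granule, with $\sigma=s|_P$, would contradict Lemma 19.

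Up to $\equiv$, the solutions of $N|_X$ are therefore those with values in $F$. These are the solutions of a network over $\Delta$, obtained by intersecting each relation with a power of $F$. If this network is unsatisfiable, reject. Otherwise, by Lemma 18, its solutions have a common non-explicit tie, which we find with the algorithm for $\Delta$. Every solution of $N$ has this tie. Impose it and start again. There are at most $m|V|^2$ rounds. ∎

### 5.3 Fronts

We solve a rigid network by choosing the content of its first granule. For $t\in(F\cup U^+)^S$, let $t^\circ$ be the partial map that keeps only the entries in $F$. For a relation $R\subseteq U^S$, put
$$R^\circ=\{t^\circ\mid t\in R\cap(F\cup U^+)^S\}.$$

**Definition 25.** A *front* of a network is a partial map $\psi$ from $V$ to $F$, with non-empty domain, such that $\psi|_S\in R^\circ$ for every constraint $(S,R)$.

**Lemma 26.** *Let $N$ be a rigid network over $\langle\Gamma\rangle$ with $V\neq\varnothing$. If $N$ is satisfiable, it has a front. If it has a front with domain $B$, then $N$ is satisfiable if and only if $N|_{V\setminus B}$ is.*

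*Proof.* Moving the first granule of a solution to $F$ gives a front. Now let $\psi$ be a front with domain $B$, and let $s'$ be a solution of $N|_{V\setminus B}$ with values in $U^+$. In each constraint, splice a tuple witnessing $\psi$ with a tuple extending $s'$. This shows that $\psi\cup s'$ is a solution of $N$. The converse is immediate. ∎

It remains to find a front of a *satisfiable* rigid network $N$. For the analysis, fix a solution $s\colon V\to U^+$. The algorithms will not use it.

For a partial map $\varphi$ from $S\subseteq V$ to $F$, let $\hat\varphi$ be the tuple on $S$ that extends $\varphi$ by the values of $s$. For $f\in\mathcal D$, put
$$f[\varphi_1,\dots,\varphi_n]=f(\hat\varphi_1,\dots,\hat\varphi_n)^\circ .$$
A set of partial maps on $S$ is *stable* if it is closed under these operations. A stable set is invariant under $G_F$. It can thus be stored as a list of domains, each with a scenario.

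**Lemma 27.**

1. *For every constraint $(S,R)$ of $N$, the set $R^\circ$ is stable.*
2. *Stability is preserved by intersection, and by images and inverse images under restriction to a subset of the variables.*
3. *The conditions $v\in\operatorname{dom}\varphi$, $\ v\notin\operatorname{dom}\varphi$, and $(v\in\operatorname{dom}\varphi\Leftrightarrow v'\in\operatorname{dom}\varphi)$ define stable sets.*
4. *The total maps in a stable set form a relation of $\Delta$.*

*Proof.* Splicing with $s|_S$ shows that $\varphi\in R^\circ$ if and only if $\hat\varphi\in R$. This gives the first assertion. The second holds because the operations act variable by variable. The third holds because domains are computed by the pattern, which maps $(0,\dots,0)$ to $0$ and $(1,\dots,1)$ to $1$. The fourth holds because $f[\cdots]$ coincides with $f$ on total maps. ∎

### 5.4 Computing a Front

Throughout this subsection, $\Delta$ is tractable and $N$ is a satisfiable rigid network over $\langle\Gamma\rangle$ with $V\neq\varnothing$.

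**Proposition 28.** *If $*=\wedge$, a front of $N$ can be computed in polynomial time.*

*Proof.* For $B\subseteq V$ and $y\in V\setminus B$, we define two networks on $B$. Each constraint $(S,R)$ contributes to $M(B)$ the relation
$$\{\varphi\in R^\circ\mid\operatorname{dom}\varphi=S\cap B\},$$
and to $M(B,y)$ the relation
$$\{\varphi|_{S\cap B}\mid\varphi\in R^\circ,\ S\cap B\subseteq\operatorname{dom}\varphi,\ y\notin\operatorname{dom}\varphi\}.$$
Both networks are over $\Delta$, by Lemma 27.

For each $v\in V$, proceed as follows. Start with $B=\{v\}$. While some $M(B,y)$ is unsatisfiable, add $y$ to $B$. Then solve $M(B)$. Any solution is a front.

We show that this succeeds when $v$ is in the domain of a front $\psi$. The inclusion $B\subseteq\operatorname{dom}\psi$ is maintained, since $\psi|_B$ solves $M(B,y)$ for every $y\notin\operatorname{dom}\psi$. If the final $B$ is $V$, then $\psi$ solves $M(B)$.

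Otherwise, take a solution $\sigma_y$ of $M(B,y)$ for each $y\notin B$, and combine them by repeated application of $q$. In each constraint, combine their witnesses $\varphi_y\in R^\circ$ in the same way. Since the pattern of $q$ is $\wedge$, the result has domain exactly $S\cap B$. There it agrees with the combination of the $\sigma_y$, which therefore solves $M(B)$. ∎

In the other two cases, we start from a candidate domain. When it fails, a critical set inside the granule will show that certain variables must enter the front together.

**Proposition 29.** *If $*\in\{\vee,\oplus\}$, a front of $N$ can be computed in polynomial time.*

*Proof.* For each constraint $C=(S,R)$, we maintain a set $\Phi_C\subseteq R^\circ$, initially $R^\circ$. The invariant is that $\Phi_C$ is stable and contains $\psi|_S$ for every front $\psi$. The algorithm is as follows.

1. For any two constraints $C,C'$ and any two variables that they share, delete the members of $\Phi_C$ whose restriction to these variables is not that of a member of $\Phi_{C'}$. Repeat until nothing changes.
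2. Find a non-empty $B\subseteq V$ such that every $\Phi_C$ has a member with domain $S\cap B$. If $*=\vee$, take the greatest such $B$ and delete all members whose domain is not contained in $B$. If this deletes anything, return to step 1.
3. Let $M$ be the network on $B$ with the relations $M_C=\{\varphi\in\Phi_C\mid\operatorname{dom}\varphi=S\cap B\}$. If $M$ has a solution, return it. It is a front.
4. Otherwise compute a critical set $X$ of $M$. Let $\Sigma$ be the set of partial maps $\sigma$ on $X$, with domain $\varnothing$ or $X$, such that each $\sigma|_{S\cap X}$ is the restriction to $S\cap X$ of a member of $\Phi_C$. Delete every $\varphi\in\Phi_C$ such that $\varphi|_{S\cap X}$ is not the restriction to $S\cap X$ of a member of $\Sigma$. Return to step 1.

By Lemma 27, $M$ is a network over $\Delta$. In the rest of the proof, ties, normality and critical sets refer to $\Delta$. If $m=1$, then $F$ is a single point and step 4 is never reached.

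*Step 2 is possible.* The domain of any front is a candidate for $B$. If $*=\oplus$, the pattern of $w$ shows that the domains in each $\Phi_C$ form an affine space over the two-element field. Gaussian elimination then finds $B$. If $*=\vee$, these domains are closed under union. Start from $B=V$, and repeatedly remove any variable of a scope $S$ that lies in no domain of $\Phi_C$ contained in $B$. This yields the greatest $B$.

The pattern of $q$ is $a$ in the first case and $a\vee b$ in the second. So when step 3 is reached, we have
$$\varphi\in M_C\ \text{ and }\ \varphi'\in\Phi_C\implies q[\varphi,\varphi']\in M_C.\tag{1}$$

*The network $M$ is normal.* The first two conditions of Definition 17 are clear. Let $(v,v',k)$ be a tie of all tuples of $M_C$. Suppose that it fails in a tuple of another constraint containing $v$ and $v'$. By step 1, some $\varphi'\in\Phi_C$ is defined at $v,v'$ and has $\varphi'(v)\not\sim_k\varphi'(v')$. Take any $\varphi\in M_C$. On $F$, the operation $q$ sees its second argument at scale $k$. By Lemma 12, the tie fails in $q[\varphi,\varphi']$, contradicting (1).

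*The invariant is maintained.* All deletions preserve stability, by Lemma 27. Steps 1 and 2 delete no restriction of a front. For step 4, it suffices to show that the domain of every front $\psi$ contains $X$ or is disjoint from it.

Suppose that $X_1=X\cap\operatorname{dom}\psi$ and $X_2=X\setminus\operatorname{dom}\psi$ are both non-empty. For $\varphi\in M_C$, the tuple $q[\varphi,\psi|_S]$ lies in $M_C$ by (1). It sends $S\cap X_1$ into $q(F\times F)$ and $S\cap X_2$ into $q(F\times U^+)$. By Lemma 22, it places one part before the other at scale $2$. The order of the parts is the same for all $C$ and $\varphi$.

Let $P$ be the earlier part if $\Delta_2$ is forward sweepable, and the later part otherwise. As $X$ is critical, $M|_P$ has a solution $\tau$. In each constraint, choose $\varphi$ to agree with $\tau$. Then $q[\varphi,\psi|_S]$ agrees on $S\cap P$ with
$$v\longmapsto q\bigl(\tau(v),\hat\psi(v)\bigr),$$
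and this map does not depend on the constraint. This contradicts Lemma 19 for the language $\Delta$, which is sweepable by Lemma 23.

*Step 4 deletes something.* Suppose that it does not. Let $\Sigma^+\in\Delta$ be the set of total maps in $\Sigma$. Whenever $S\cap X\ne\varnothing$, each tuple of $M_C$ agrees on $S\cap X$ with a member of $\Sigma^+$. So $\Sigma^+$ is non-empty, and each non-explicit tie of $M$ inside $X$ fails in some member of $\Sigma^+$. By Lemma 14 for $\Delta$, there is $\sigma\in\Sigma^+$ whose ties are all explicit in $M$.

Take a constraint that meets $X$. Choose $\varphi'\in\Phi_C$ that agrees with $\sigma$ on $S\cap X$, and any $\varphi_0\in M_C$. Put $\varphi_{n+1}=q[\varphi_n,\varphi']$. By (1), every $\varphi_n$ lies in $M_C$.

On $S\cap X$, this is the iteration of Lemma 15 for $g(x,y)=q(y,x)$, which is led by its first argument at all scales of $F$. The ties of $\sigma$ there are explicit, so they are ties of $\varphi_0$. Hence $\varphi_{m+1}\equiv\sigma$ on $S\cap X$. It follows that $\sigma$ is a generic solution of $M|_X$, although $X$ is critical.

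*Running time.* Each return to step 1 removes an entry from lists whose total length is linear in the number of constraints. The critical set is found with Lemma 18 for $\Delta$. In step 4, the empty map is checked directly. Testing a total map on $S\cap X$ is a satisfiability problem over $\Delta$, with basic constraints that fix its scenario. So the algorithm is polynomial. ∎

### 5.5 Inheriting Tractability from the Slices

**Proposition 30.** *Every sweepable basic language is tractable.*

*Proof.* We use induction on $m$. For $m=0$, the universe is a single point. For $m\ge1$, we may make the assumptions of Section 5.1. By Lemma 23 and the induction hypothesis, $\Delta$ is tractable.

Given a rigid network, run the algorithm of Proposition 28 or 29 up to its polynomial time bound. Check whether it has returned a front. If not, the network is unsatisfiable. If the front has domain $B$, continue with the rigid network $N|_{V\setminus B}$. Accept when no variable remains. This procedure is correct by Lemma 26, and Proposition 24 extends it to all networks. ∎

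**Exact slicing theorem.** *Let $\Gamma$ be a finite basic language on $m$ nested scales.*

- *If every slice $\Gamma_k$ is preserved by one of the eight operations, which may depend on $k$, then $\mathrm{SAT}(\Gamma)$ is in $\mathsf P$.*
- *Otherwise, satisfiability is NP-hard for a finite subset of some slice, and $\mathrm{SAT}(\Gamma)$ is NP-complete.*

*Proof.* The first assertion follows from Lemma 11 and Proposition 30. The second follows from Propositions 5 and 9. ∎

## 6. Applications of the Theorem

### 6.1 Checking the Condition

Slices are infinite, but their sweepability can be checked by enumeration. We use the method of Bodirsky, Pinsker, and Tsankov (2013).

**Proposition 31.** *It is decidable whether a finite basic language $\Gamma$ is sweepable. If it is, $\mathrm{SAT}(\Gamma)$ is in $\mathsf P$. If it is not, $\mathrm{SAT}(\Gamma)$ is NP-complete.*

*Proof.* The complexity statements follow from Proposition 30, Lemma 11 and Proposition 9.

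Fix $k$ and a granule $A$ of scale $k-1$. Let $C\subseteq A$ be the granule of scale $k$ with $k$-th coordinate $0$. In (S2), replace the output value $0$ by $\omega(0,0,0)$, which changes nothing up to similarity. Then (S1), (S2) and their duals prescribe comparisons between pairs of values, and they are unchanged by order automorphisms of the arguments that fix $0$. By Lemma 8 and Proposition 4, each holds in $\Gamma_k$ if and only if it holds for the local operation at $(A,\dots,A)$ of a polymorphism canonical over $(C,\dots,C)$.

Such an $n$-ary operation is described by a finite table. The table assigns a basic relation to each $n$-tuple of $G_C$-orbits of pairs. An assignment of basic relations on a countable set is realized in $U$ as soon as its restrictions to at most three points are. So a table describes a polymorphism if and only if it passes two finite tests. It must give realizable scenarios on at most three indices, and it must send $n$ tuples of any $R\in\Gamma$ to a scenario of $R$. We enumerate the tables for $n=2,3$. ∎

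In practice, it often suffices to exhibit one polymorphism for each scale.

**Example 32.** The language of Example 1 consists of the basic relations of $\mathbb Q^2$ and the three relations
$$x<_1y\vee x<_2y,\qquad x_1\ge\min(y_1,z_1),\qquad x_1=y_1=z_1\wedge x_2\le\max(y_2,z_2).$$
Let $\lambda^-,\lambda^+$ be strictly increasing maps from $\mathbb Q$ into the negative and positive rationals. Define
$$f(x,y)=\begin{cases}(x_1,\lambda^-(x_2))&\text{if }x_1\le y_1,\\(y_1,\lambda^+(y_2))&\text{otherwise,}\end{cases}\qquad g(x,y)=\bigl(x_1,\mathrm{lex}(y_1,\max(x_2,y_2))\bigr).$$
The operation $f$ acts as $\min$ on days and as a projection inside each pair of days. The operation $g$ acts as a projection on days and as $\max$ inside each pair of days. So both preserve the basic relations and the last two relations.

They also preserve precedence. This is immediate for $g$. For $f$, let $x$ precede $x'$ and $y$ precede $y'$, and suppose that the two images lie on one day. If the second case applies to $(x,y)$, it also applies to $(x',y')$. In each of the three remaining combinations of cases, the images are in the right order.

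By Lemma 8, $\min$ preserves the first slice and $\max$ preserves the second. The language is therefore tractable.

### 6.2 Several Axes, Intervals and Boxes

Consider $d$ independent axes, the $i$-th with $m_i\ge1$ nested scales. A point is an element of $\prod_i\mathbb Q^{m_i}$. A relation is a set of tuples in which membership depends only on the scenario on each axis. A basic relation prescribes one basic relation per axis. This formalism integrates $d$ multi-scale point calculi. For $d=2$, it describes cardinal directions at several resolutions.

**Corollary 33.** *For every finite language $\Lambda$ on $d$ multi-scale axes that contains the basic relations, satisfiability is in $\mathsf P$ or is NP-complete.*

*Proof.* Put $m=\sum_im_i$ and $n_i=\sum_{j<i}m_j$. Identify the universe with $\mathbb Q^m$, and write $x^{[i]}$ for the $i$-th block of coordinates of $x$.

For $R\in\Lambda$ with index set $S$, define $R'$ on $S\times\{1,\dots,d\}$. A tuple $t$ is in $R'$ if two conditions hold. For each $i$, the entries $t(v,i)$ are all $\sim_{n_i}$-equivalent. Moreover,
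$$v\longmapsto\bigl(t(v,1)^{[1]},\dots,t(v,d)^{[d]}\bigr)$$
belongs to $R$. Then $R'$ is a relation on $m$ nested scales. Let $\Gamma$ consist of these relations and the basic relations of the $m$ nested scales.

Replacing each variable by $d$ copies and each $R$ by $R'$ reduces $\mathrm{SAT}(\Lambda)$ to $\mathrm{SAT}(\Gamma)$. The displayed map converts solutions in one direction. In the other direction, pad each block with zeros.

Conversely, $\Lambda$ defines each basic relation $b$ on one axis with the other axes left free. To see this, compose "$b$ on this axis and $<_1$ on the others" with "$=$ on this axis and $>_1$ on the others". Conjunctions of these relations define the basic relations of the nested scales and the relations $\sim_{n_i}$. To define $R'$, quantify for each $v$ a point that agrees with $t(v,i)$ on axis $i$ for all $i$, and impose $R$ on these points.

The two problems are thus polynomially equivalent, and the exact slicing theorem applies. ∎

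A *box* is a pair $X=(X^-,X^+)$ of points with $X^-<_1X^+$ on every axis. It is thus non-degenerate at every scale. A relation on boxes is a relation on their corners. A basic relation fixes the scenarios of the four corners of two boxes. For $d=1$, boxes are intervals, and the basic relations are the satisfiable sequences of basic relations of Allen (1983), one per scale.

**Corollary 34.** *For every finite language on such intervals or boxes that contains the basic relations, satisfiability is in $\mathsf P$ or is NP-complete.*

*Proof.* Let $\Lambda$ consist of the basic relations on points and the given relations written on corners. Replacing boxes by their corners reduces the problem to $\mathrm{SAT}(\Lambda)$.

Conversely, represent a point by any box that has it as its lower corner. The relation "$Z$ meets $X$", defined by $Z^+=X^-$, is basic. For each basic relation $b$ on points, the relation "$Z^-=W^-$ and $Z^+\mathrel bW^+$" is also basic. We have $X^-\mathrel bY^-$ if and only if there are $Z,W$ in this relation such that $Z$ meets $X$ and $W$ meets $Y$.

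Any other constraint of $\Lambda$ is expressed by imposing the original relation on fresh boxes. Each fresh box shares its lower corner with the representative of one point, and meets the representative of the other. So the problems are polynomially equivalent, and Corollary 33 applies. ∎

## 7. Discussion and Conclusion

### 7.1 Limitations

The theorem concerns languages that contain the basic relations. The scales on each axis must be nested, so weeks and months cannot be combined. Granules have no bound on their number of subgranules, which excludes the counting effects of a fixed calendar. Corollary 34 does not cover intervals that shrink to points at a coarse scale.

The algorithm is polynomial for each fixed language. Each scale makes polynomially many calls to the next, so the exponent obtained grows with $m$. We do not claim an algorithm that is polynomial when $m$ is part of the input.

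### 7.2 Conclusion and Future Work

We have classified the complexity of all finite basic languages on nested dense scales. Any hardness created by the interaction of scales is already visible in one slice of the closure. When no slice shows it, solutions can be spliced across all scales, and a network can be solved one coarse granule at a time. The classification is effective, and it yields dichotomies for several axes and for non-degenerate intervals and boxes.

Three questions follow. The first is whether the exponent can be made independent of the number of scales. The second is whether the dichotomy holds without the basic relations. The third concerns overlapping scales and temporal sequences. In these formalisms a granule of one component need not lie inside a granule of another, so an exact slicing theorem would need a different notion of slice.

## References

Allen, J. F. (1983). Maintaining knowledge about temporal intervals. *Communications of the ACM*, 26(11).

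Bodirsky, M. (2021). *Complexity of Infinite-Domain Constraint Satisfaction*. Cambridge University Press.

Bodirsky, M., Greiner, J., & Rydval, J. (2022). Tractable combinations of temporal CSPs. *Logical Methods in Computer Science*, 18(2). arXiv:2012.05682.

Bodirsky, M., & Grzywaczyk, P. A. (2026). Finite-on-top-of-temporal CSPs in fixed-point logic. arXiv:2610.18287.

Bodirsky, M., Jonsson, P., Martin, B., Mottet, A., & Semanišinová, Ž. (2024). Complexity classification transfer for CSPs via algebraic products. *SIAM Journal on Computing*, 53(5). arXiv:2211.03340.

Bodirsky, M., & Kára, J. (2010a). The complexity of temporal constraint satisfaction problems. *Journal of the ACM*, 57(2).

Bodirsky, M., & Kára, J. (2010b). A fast algorithm and Datalog inexpressibility for temporal reasoning. *ACM Transactions on Computational Logic*, 11(3).

Bodirsky, M., & Nešetřil, J. (2006). Constraint satisfaction with countable homogeneous templates. *Journal of Logic and Computation*, 16(3).

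Bodirsky, M., & Pinsker, M. (2021). Canonical functions: a proof via topological dynamics. *Contributions to Discrete Mathematics*, 16(2). arXiv:1610.09660.

Bodirsky, M., Pinsker, M., & Tsankov, T. (2013). Decidability of definability. *Journal of Symbolic Logic*, 78(4).

Bodirsky, M., & Wrona, M. (2012). Equivalence constraint satisfaction problems. In *Proceedings of CSL*.

Bodor, B. (2022). *CSP Dichotomy for ω-Categorical Monadically Stable Structures*. Ph.D. thesis, TU Dresden.

Bulatov, A. A. (2017). A dichotomy theorem for nonuniform CSPs. In *Proceedings of FOCS*.

Cohen-Solal, Q. (2026). The largest tractable subclass of multi-scale Allen temporal reasoning. arXiv:2611.24498.

Cohen-Solal, Q., Bouzid, M., & Niveau, A. (2015). An algebra of granular temporal relations for qualitative reasoning. In *Proceedings of IJCAI*.

Cohen-Solal, Q., Bouzid, M., & Niveau, A. (2026). Deciding the satisfiability of combined qualitative constraint networks. arXiv:2602.08848.

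Euzenat, J. (2001). Granularity in relational formalisms with application to time and space representation. *Computational Intelligence*, 17(4).

Kechris, A. S., Pestov, V. G., & Todorcevic, S. (2005). Fraïssé limits, Ramsey theory, and topological dynamics of automorphism groups. *Geometric and Functional Analysis*, 15(1).

Nelson, G., & Oppen, D. C. (1979). Simplification by cooperating decision procedures. *ACM Transactions on Programming Languages and Systems*, 1(2).

Nguyen Van Thé, L. (2009). Ramsey degrees of finite ultrametric spaces, ultrametric Urysohn spaces and dynamics of their isometry groups. *European Journal of Combinatorics*, 30(4).
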